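# A SHORT PROOF OF THE CONVERGENCE BALL THEOREM FOR NEWTON-LIKE METHODS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sun estimated the convergence ball of Newton-like methods at a nonsingular solution, assuming a radius or center Lipschitz condition with a nondecreasing $L$ average and two bounds on the approximate derivative. We prove their estimates, with the same radii and error constants, without auxiliary lemmas. The derivative is inverted only at the solution, so the argument needs neither Banach's perturbation lemma nor completeness.

*Mathematics Subject Classification*: 65J15, 65H10.

*Key words and phrases*: Newton-like methods, Convergence ball, Lipschitz condition with $L$ average.

## 1. Introduction

Let $f$ map an open subset of a real or complex Banach space $X$ into a Banach space $Y$, and let $x^*$ solve

$$f(x)=0. \tag{1.1}$$

A Newton-like method for (1.1) uses invertible approximations $B(x)$ of the Fréchet derivative $f'(x)$ and computes

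$$x_{n+1}=x_n-B(x_n)^{-1}f(x_n),\qquad n=0,1,\dots. \tag{1.2}$$

One seeks an explicit ball about $x^*$ from every point of which (1.2) converges.

For Newton's method, the optimal radius was found by Traub and Woźniakowski [2] under a Lipschitz condition, and by Wang [3] under a Lipschitz condition with $L$ average (see also [4]). Inexact Newton-like methods were studied by Morini [5] and by Chen and Li [6]. Chen and Sun [1, Theorem 3.1] extended Wang's estimate to (1.2), and their theorem is our subject. Results of the same kind have since been proved with majorant functions: by Ferreira and Gonçalves [7] in $\mathbb R^n$, by Ferreira [8] for Newton's method, and by Gonçalves [9] in Hilbert space. These three papers also allow inexact steps or more general majorants, which we do not consider.

The proofs in [1, 7, 8, 9] follow a common plan. A perturbation lemma shows that $f'(x)$ has an inverse (a left inverse in [9]) and bounds it. This bound is combined with an estimate of the Taylor remainder. A separate monotonicity result then replaces the coefficient at $x_n$ by the one at $x_0$.

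However, $f'(x)^{-1}$ occurs neither in the method nor in the theorem, except at $x=x^*$, and we remove it from the proof too. We write one inequality for the operators

$$T(\tau)=B(x)^{-1}f'\big(x^*+\tau(x-x^*)\big),\qquad 0\le\tau\le1 .$$

Its value at $\tau=0$ gives the denominator of the error constant, and its integral over $[0,1]$ gives the numerator.

The ingredients have precedents. Measuring the variation of $f'$ after multiplication by an approximate inverse is the viewpoint of Deuflhard and Heindl [10] and of Bock's local contraction theorem [11] (see [12, Chapter 8]). In Bock's theorem a Lipschitz bound for that product is a hypothesis, whereas here it has to be derived. The absorption step by which we derive it is the familiar one behind the norm bound in Banach's lemma. We apply it to $T(0)$, which exists by assumption, so no inverse has to be constructed. A rescaling to $[0,1]$ similar to ours appears in the proof of [7, Proposition 7] (arXiv numbering).

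## 2. Preliminaries

Throughout, $X\neq\{0\}$, linear operators are bounded, and "invertible" means having a bounded inverse. We write

$$\rho(x)=\|x-x^*\|,\qquad x^\tau=x^*+\tau(x-x^*),\qquad U=\{x:\rho(x)<r\}.$$

The function $L$ is positive and nondecreasing on $(0,r)$, with

$$\int_0^rL(u)\,du<1. \tag{2.1}$$

Following [3], $f'(x^*)^{-1}f'$ satisfies the *radius Lipschitz condition with $L$ average* if

$$\|f'(x^*)^{-1}(f'(x)-f'(x^\tau))\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad x\in U,\ 0\le\tau\le1, \tag{2.2}$$

and the *center Lipschitz condition with $L$ average* if

$$\|f'(x^*)^{-1}f'(x)-I\|\le\int_0^{\rho(x)}L(u)\,du,\qquad x\in U. \tag{2.3}$$

Condition (2.1) says that the denominators below are positive. It is implicit in the theorems of [1], where it enters through Lemma 2.1. It cannot be dropped, as Newton's method for $\arctan x$ shows with $L=1$ and $r$ large.

The only fact of vector-valued calculus that we use, besides the chain rule, is the mean value inequality. For a continuously differentiable curve $g$ in any normed space,

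$$\|g(1)-g(0)\|\le\int_0^1\|g'(\tau)\|\,d\tau. \tag{2.4}$$

We leave aside the initial point $x_0=x^*$, for which the iteration is constant.

## 3. The Convergence Ball of Newton-like Methods

The following is Theorem 3.1 of [1], with its error constant named $K$.

**Theorem 3.1.** *Let $f$ be continuously differentiable in $U$, with $f(x^*)=0$ and $f'(x^*)$ invertible. Assume (2.1) and (2.2), with $L$ positive and nondecreasing. For each $x\in U$ let $B(x)$ be invertible, with*

$$\|B(x)^{-1}f'(x)\|\le v_1,\qquad \|I-B(x)^{-1}f'(x)\|\le v_2 . \tag{3.1}$$

*Put*

$$K(s)=\frac{v_1\int_0^s uL(u)\,du}{s^2\left(1-\int_0^sL(u)\,du\right)},\qquad 0<s\le r, \tag{3.2}$$

*and assume $rK(r)+v_2\le1$. Then for every $x_0\in U\setminus\{x^*\}$ the number $q=\rho(x_0)K(\rho(x_0))+v_2$ is less than $1$, the iterates (1.2) remain in $U$ and converge to $x^*$, and for all $n\geq 0$,*

$$\|x_{n+1}-x^*\|\le K(\rho(x_0))\|x_n-x^*\|^2+v_2\|x_n-x^*\|\le q\|x_n-x^*\|. \tag{3.3}$$

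*Proof.* Note that $v_1>0$, by (3.1) at $x^*$. The substitution $u=\sigma s$ gives

$$K(s)=\frac{v_1\int_0^1\sigma L(\sigma s)\,d\sigma}{1-\int_0^sL(u)\,du},$$

which is positive and nondecreasing because $L$ is. Fix $s=\rho(x_0)<r$. Then $q<rK(r)+v_2\le1$.

Take any $x$ with $\rho:=\rho(x)\le s$, and put $T(\tau)=B(x)^{-1}f'(x^\tau)$. Multiplying the operator in (2.2) on the left by $T(0)$ produces $T(1)-T(\tau)$. Substituting $u=\sigma\rho$ and using $\rho\le s$, we therefore get

$$\|T(1)-T(\tau)\|\le\|T(0)\|\,\rho\int_\tau^1L(\sigma s)\,d\sigma . \tag{3.4}$$

At $\tau=0$, since $\|T(1)\|\le v_1$ and $\rho\le s$, this gives

$$\|T(0)\|\le v_1+\|T(0)\|\int_0^sL(u)\,du,\qquad\text{so}\qquad \|T(0)\|\le\frac{v_1}{1-\int_0^sL(u)\,du}. \tag{3.5}$$

Integrating (3.4) over $\tau$ and exchanging the order of integration now gives

$$\int_0^1\|T(1)-T(\tau)\|\,d\tau\le\|T(0)\|\,\rho\int_0^1\sigma L(\sigma s)\,d\sigma\le K(s)\rho. \tag{3.6}$$

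The curve $g(\tau)=x^\tau-B(x)^{-1}f(x^\tau)$ runs from $x^*$ to the next iterate $x_+=x-B(x)^{-1}f(x)$, with velocity $(I-T(\tau))(x-x^*)$. Since $\|I-T(1)\|\le v_2$, (2.4) and (3.6) yield

$$\|x_+-x^*\|\le\rho\int_0^1\|I-T(\tau)\|\,d\tau\le v_2\rho+K(s)\rho^2\le q\rho .$$

In particular $\rho(x_+)\le s$, so the estimate applies to every iterate. This proves (3.3), and $\rho(x_n)\le q^ns\to0$. ∎

Under the center condition, the weight $\sigma$ is replaced by $2-\sigma$. This gives Theorem 3.2 of [1].

**Theorem 3.2.** *Theorem 3.1 remains true if (2.2) is replaced by (2.3) and, in both hypothesis and conclusion, (3.2) is replaced by*

$$K(s)=\frac{v_1\int_0^s(2s-u)L(u)\,du}{s^2\left(1-\int_0^sL(u)\,du\right)}=\frac{v_1\int_0^1(2-\sigma)L(\sigma s)\,d\sigma}{1-\int_0^sL(u)\,du}. \tag{3.7}$$

*Proof.* Again $K$ is positive and nondecreasing, so $q<1$. With the same notation, (2.3) at $x^\tau$ gives

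$$\|T(\tau)-T(0)\|\le\|T(0)\|\,\rho\int_0^\tau L(\sigma s)\,d\sigma .$$

The case $\tau=1$ gives (3.5). By the triangle inequality through $T(0)$,

$$\int_0^1\|T(1)-T(\tau)\|\,d\tau\le\|T(0)\|\,\rho\int_0^1\big(1+(1-\sigma)\big)L(\sigma s)\,d\sigma\le K(s)\rho .$$

This replaces (3.6), and the last paragraph of the preceding proof applies unchanged. ∎

**Remark.** The constant (3.7) is the one reached at the end of the proof of [1, Theorem 3.2]. Display (3.8) of that paper misprints it, with $\rho(x_0)$ for $\rho(x_0)^2$ in the denominator and $\rho(x_n)$ for $\rho(x_0)$ as a limit of integration.

## 4. A Corollary and Two Examples

The proofs did not use completeness. They used $B(x)^{-1}$ only as a bounded operator satisfying (3.1) at the current point. They therefore also establish the following.

**Corollary 4.1.** *Let $X$ and $Y$ be normed spaces. Let $f$, $L$, $r$, $v_1>0$ and $v_2$ satisfy the hypotheses of Theorem 3.1 or of Theorem 3.2, apart from those on $B$. Then the conclusions of that theorem hold for the iteration $x_{n+1}=x_n-C_nf(x_n)$, where $C_n:Y\to X$ are any bounded linear operators such that*

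$$\|C_nf'(x_n)\|\le v_1,\qquad\|I-C_nf'(x_n)\|\le v_2\qquad\text{whenever }x_n\in U.$$

The first example shows that Banach's lemma is not concealed in the argument, since the proof applies where the conclusion of that lemma is false.

**Example 1.** Let $X=Y$ be the real polynomials with the supremum norm on $[0,1]$. Take $f(x)=x-x^2/2$, $x^*=0$ and $B(x)=I$. Then $f'(x)h=(1-x)h$, and the hypotheses hold with $L=1$, $r=1/3$, $v_1=4/3$ and $v_2=1/3$, since (3.2) gives $rK(r)+v_2=2/3$. Yet $f'(x)$ is not invertible for any nonconstant $x$, because its range omits the polynomial $1$.

The second example shows that the proof of Theorem 3.1 loses nothing when $v_1=1+v_2$. It uses the known extremal function for Newton's method (see [3] and [7, Remark 2]).

**Example 2.** Let $X=Y=\mathbb R$, $x^*=0$ and $v_1=1+v_2$. For $|x|\le r$ put

$$f(x)=\int_0^x\Big(1-\int_0^{|t|}L(u)\,du\Big)dt,\qquad B(x)=\frac{f'(x)}{v_1}.$$

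Conditions (2.2) and (3.1) hold with equality. The function $f$ is odd, and $f(x)-xf'(x)=\int_0^xuL(u)\,du$ for $x>0$. Hence, with $K$ as in (3.2),

$$x_+=-\big(v_2+K(|x|)\,|x|\big)x,\qquad 0<|x|\le r.$$

Thus (3.3) is an equality for $n=0$. If $rK(r)+v_2=1$, the iterates starting from $x_0=r$ alternate between $r$ and $-r$.

## 5. Application to the Newton-Arithmetic Mean Method

Let $X=Y=\mathbb R^d$. Galligani's method [13] starts from two splittings $f'(x)=M_i(x)-N_i(x)$, $i=1,2$, with $M_i(x)$ invertible. Put

$$P=\tfrac12\big(M_1^{-1}+M_2^{-1}\big),\qquad H=I-Pf'.$$

With $j_n\ge1$ inner steps, the method is

$$x_{n+1}=x_n-C_nf(x_n),\qquad C_n=\sum_{j=0}^{j_n-1}H(x_n)^jP(x_n). \tag{5.1}$$

Corollary 4.1 applies to (5.1) as it stands and recovers [1, Theorem 5.1]. No invertibility of $P$, $H$ or $C_n$ needs to be assumed or checked.

**Theorem 5.1.** *Let $f$ and $L$ be as in Theorem 3.1, and suppose that $\|I-H(x)\|\le w$ and $\|H(x)\|\le v_2<1$ in $U$. Define $K$ by (3.2) with $v_1=w/(1-v_2)$. If $rK(r)+v_2\le1$, then the conclusions of Theorem 3.1 hold for (5.1).*

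*Proof.* We have $w\ge1-v_2>0$. For $x_n\in U$ and $H=H(x_n)$,

$$C_nf'(x_n)=\sum_{j=0}^{j_n-1}H^j(I-H)=I-H^{j_n}.$$

The middle expression has norm at most $w/(1-v_2)$, and $\|H^{j_n}\|\le v_2$. Corollary 4.1 finishes the proof. ∎
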